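# On the spectral radius of a complex symmetric tensor

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $\mathcal A$ be a complex symmetric tensor of order $m\ge3$ and dimension $n$, and let $|\mathcal A|$ be its entrywise modulus. We prove lower bounds for the spectral radius $\rho(\mathcal A)$, with constants that depend only on $m$: (i) if $m\ge4$, then $\rho(\mathcal A)\ge c\,n^{-(m-1)/2}\rho(|\mathcal A|)$, and the exponent is optimal; (ii) if $m=3$, then $\rho(\mathcal A)\ge c\,n^{-7/2}\rho(|\mathcal A|)$; and (iii) the entries in which no index occurs more than $m-2$ times have Frobenius norm at most $C\sqrt n\,\rho(\mathcal A)$ and define a form bounded by $Cn\rho(\mathcal A)$ on the unit polydisc. Both bounds in (iii) have the optimal order in $n$, and for $m=3$ neither extends to all entries. It follows that a uniform hypergraph with average degree $d$ and arbitrary edge weights of modulus one has spectral radius at least $c\sqrt d$. The proofs replace the variational principle by a Schwarz lemma from Hodge theory.

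KEY WORDS: eigenvalue; symmetric tensor; spectral radius; nonnegative tensor; hypergraph; Hodge theory

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\ldots i_m})$, $1\le i_1,\ldots,i_m\le n$, be a complex tensor of order $m$ and dimension $n$. It is *symmetric* if its entries do not depend on the order of the indices. We put $|\mathcal A|=(|a_{i_1\ldots i_m}|)$ and $\|\mathcal A\|_F^2=\sum|a_{i_1\ldots i_m}|^2$. For $x\in\mathbb C^n$, let

$$\mathcal Ax^m=\sum_{i_1,\ldots,i_m}a_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},\qquad(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.$$

**Definition 1.1** ([1, 2]). A number $\lambda\in\mathbb C$ is an *eigenvalue* of $\mathcal A$ if $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$ for some $x\ne0$, where $x^{[m-1]}=(x_i^{m-1})_i$. The *spectral radius* $\rho(\mathcal A)$ is the largest modulus of an eigenvalue.

The eigenvalues are the roots of a characteristic polynomial of degree $n(m-1)^{n-1}$ [1]. For symmetric nonnegative tensors, Zhou, Qi and Wu [3] showed that

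$$\rho(\mathcal A)=\max\Big\{\mathcal Ax^m:\ x\ge0,\ \sum_i x_i^m=1\Big\},\tag{1.1}$$

and that this maximum is the value of a convex program. They also observed that, among nonnegative tensors, symmetry is what makes $\rho(\mathcal A)=0$ imply $\mathcal A=0$. Thus, on this class, the spectral radius measures the size of the tensor. We ask how much of this is due to symmetry alone.

The upper bound $\rho(\mathcal A)\le\rho(|\mathcal A|)$ is well known [4]. A lower bound is harder, because it requires the existence of a large eigenvalue. For real symmetric tensors of even order, the extreme values of $\mathcal Ax^m$ on the real set $\sum x_i^m=1$ are eigenvalues [1], and lower bounds follow from inequalities of Hardy–Littlewood type [5]. This principle is not available for odd order or for complex entries. Even the qualitative statement that $\rho(\mathcal A)=0$ implies $\mathcal A=0$ for $m\ge3$ is equivalent to a conjecture of Galuppi, Gesmundo, Turatti and Venturello [6], who proved it for $n=2$ and for $m=n=3$. By compactness, such a statement gives a lower bound with an unspecified dependence on $n$. For random symmetric sign tensors, Cooper [7] proved $\rho(\mathcal A)=O(n^{(m-1)/2}\sqrt{\log n})$ with high probability and asked whether this is tight; see [8] for recent bounds in the random model.

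Our aim is to find the dependence on $n$ for arbitrary symmetric tensors. The *reduced part* $\mathcal A^\circ$ is obtained from $\mathcal A$ by replacing with zero every entry in which some index occurs at least $m-1$ times. Adjacency tensors of weighted hypergraphs satisfy $\mathcal A^\circ=\mathcal A$. For every complex symmetric tensor of order $m\ge3$, we prove the following.

(i) If $m\ge4$, then

$$c\,n^{-(m-1)/2}\rho(|\mathcal A|)\le\rho(\mathcal A)\le\rho(|\mathcal A|),\tag{1.2}$$

and the exponent cannot be improved (Theorem 4.1 and Proposition 3.1).

(ii) If $m=3$, then (1.2) holds when $\mathcal A=\mathcal A^\circ$, and it holds in general with $n^{-7/2}$ in place of $n^{-1}$ (Theorem 4.1). We do not determine the best exponent for general tensors of order three.

(iii) We have $\|\mathcal A^\circ\|_F\le C\sqrt n\,\rho(\mathcal A)$, and $|\mathcal A^\circ x^m|\le Cn\rho(\mathcal A)$ whenever $\max_i|x_i|\le1$. Both powers of $n$ are optimal (Theorem 3.1 and Remark 1).

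(iv) For $m=3$, there are symmetric tensors with bounded spectral radius whose forms reach $c\sqrt n$ on the complex unit sphere of $\ell^3$. So (1.1) does not extend to complex tensors of order three, even up to a constant (Proposition 3.2).

The starting point is that $\rho(\mathcal A)\le1$ if and only if the projective hypersurfaces $\sum x_i^m+t\mathcal Ax^m=0$ are smooth for all $|t|<1$. A Schwarz lemma, recalled in Section 2, limits the speed at which their Hodge structures move. In Section 3 we compute that speed at $t=0$, which gives (iii). The remaining entries of $\mathcal A$ correspond to linear changes of variables, which Hodge theory does not detect. In Section 4 we control them by using the fact that the family is linear in $t$, together with the norm given by (1.1).

From now on $m\ge3$. The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line. We identify a symmetric tensor $\mathcal A$ with the form $f(x)=\mathcal Ax^m=\sum_{|\beta|=m}f_\beta x^\beta$. Then $|\mathcal A|$ corresponds to $|f|=\sum|f_\beta|x^\beta$, and $\|f\|_F^2=\sum\beta!\,|f_\beta|^2/m!$. We put $U(x)=\sum x_i^m$ and write $\|x\|_p$ for the $\ell^p$ norm. A multi-index $\beta$ is *reduced* if all $\beta_i\le m-2$. The span of the reduced monomials of degree $m$ is denoted by $S$.

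## 2. PRELIMINARIES

This section contains some norm estimates and the facts from Hodge theory that we need.

### 2.1. Nonnegative tensors

For a form $f$ of degree $m$ and a complex $n\times n$ matrix $v$, define

$$\|f\|_+=\max_{x\ge0,\ \|x\|_m=1}|f|(x),\qquad\|v\|_+=\max_{x\ge0,\ \|x\|_m=1}\big\||v|x\big\|_m.$$

These are norms, and $\|f\|_+=\rho(|\mathcal A|)$ by (1.1), which is Theorem 3.6 of [3]. We write $(f\circ v)(x)=f(vx)$ and $(D_vf)(x)=(vx)^T\nabla f(x)$.

**Lemma 2.1.**

(a) $\rho(\mathcal A)\le\|f\|_+\le n^{m/2-1}\|f\|_F$, and $|f_\beta|\le m\|f\|_+$ for all $\beta$.

(b) If $x,y\ge0$, then $y^T\nabla|f|(x)\le2^m\|f\|_+\|y\|_m\|x\|_m^{m-1}$.

(c) $\|D_vf\|_+\le2^m\|v\|_+\|f\|_+$ and $\|D_vU\|_+\ge m2^{-m}\|v\|_+$.

*Proof.* (a) An eigenpair satisfies $|\lambda||x_i|^m\le|x_i|(|\mathcal A||x|^{m-1})_i$. Summing over $i$ gives the first inequality. The second follows from $|f|(x)\le\|f\|_F\|x\|_2^m$. For the third, evaluate $|f|$ at the indicator vector of the support of $\beta$.

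(b) For unit vectors, $y^T\nabla|f|(x)\le|f|(x+y)\le2^m\|f\|_+$.

(c) The first inequality follows from (b). Since $m\ge3$, the $n^2$ monomials $x_i^{m-1}x_j$ are distinct, so $|D_vU|(x)=m\sum_ix_i^{m-1}(|v|x)_i$. Choose unit vectors $y,z\ge0$ with $|v|y=\|v\|_+z$. At $x=y+z$ the last sum is at least $m\|v\|_+$, while $\|x\|_m\le2$. □

**Lemma 2.2.** Let $G=U+s$, where $s$ is a form of degree $m$ with $\|s\|_+\le2^{-m}$. Then every invertible matrix $g$ satisfies

$$\|g\|_+^{m-1}\le2^m\|g^{-1}\|_+\|G\circ g\|_+.$$

*Proof.* Put $P=G\circ g$. By the chain rule,

$$m(gx)^{[m-1]}=(g^{-1})^T\nabla P(x)-(\nabla s)(gx).$$

Replacing the coefficients of $(gx)_i^{m-1}$ by their moduli gives exactly $(|g|x)_i^{m-1}$. Hence, for $x\ge0$,

$$m(|g|x)^{[m-1]}\le|g^{-1}|^T\nabla|P|(x)+(\nabla|s|)(|g|x).$$

Choose unit vectors $x,z\ge0$ with $|g|x=\|g\|_+z$, and multiply by $z^T$. Lemma 2.1(b) gives

$$m\|g\|_+^{m-1}\le2^m\|g^{-1}\|_+\|P\|_++\|g\|_+^{m-1}.\qquad\square$$

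### 2.2. Nonsingular forms

A form $W$ of degree $m$ is *nonsingular* if $\nabla W(x)\ne0$ for all $x\ne0$. Since $\nabla(U+tf)=m(x^{[m-1]}+t\mathcal Ax^{m-1})$, we have

$$\rho(\mathcal A)\le1\iff U+tf\text{ is nonsingular for all }|t|<1.\tag{2.3}$$

In the rest of this section, $m$ divides $n$, and $\ell=n(m-2)/m$. For nonsingular $W$, let $X_W\subset\mathbb P^{n-1}$ be the smooth hypersurface $W=0$. Let $H_W$ be the primitive part of $H^{n-2}(X_W,\mathbb C)$, with the bilinear pairing $\langle u,u'\rangle=\int_{X_W}u\wedge u'$. For a form $P$ of degree $mj$, $j\ge0$, put

$$\eta_W(P)=(k-1)!\operatorname{Res}\frac{P\,\Omega}{W^k}\in H_W,\qquad k=j+\frac nm,$$

where $\Omega=\sum_i(-1)^ix_i\,dx_1\wedge\cdots\wedge\widehat{dx_i}\wedge\cdots\wedge dx_n$. Let $V_j$ be the space of these classes, and let $V_{-1}=0$.

The following facts are classical. See [9] and [10, Volume II, Chapter 6] for (i) and (ii), [10, Volume I, Chapters 6 and 7] for (iii), and [11, Lemma 7.18] for Griffiths' curvature formula (iv).

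**Theorem 2.1.**

(i) The chain $V_0\subset\cdots\subset V_\ell=H_W$ is the Hodge filtration, up to indexing. The map $\eta_W$ induces an isomorphism from the part of degree $mj$ of $\mathbb C[x]/(\partial_1W,\ldots,\partial_nW)$ onto $V_j/V_{j-1}$. If $\deg P\equiv1\pmod m$, then

$$\eta_W(P\,\partial_iW)=\eta_W(\partial_iP).\tag{2.4}$$

(ii) In a holomorphic family of nonsingular forms over a simply connected base, parallel transport identifies the spaces $H_W$ and preserves the pairing and complex conjugation. The classes $\eta_W(P)$ vary holomorphically, and

$$\frac d{dt}\eta_{W_t}(P)=-\eta_{W_t}\Big(\frac{dW_t}{dt}P\Big).\tag{2.5}$$

(iii) We have $\langle V_i,V_j\rangle=0$ if $i+j<\ell$. There is a Hermitian form $Q(u,u')$, equal to $\langle u,\overline{u'}\rangle$ times a constant independent of $W$, with the following property. The spaces $E_j=V_j\cap V_{j-1}^{\perp}$ give a $Q$-orthogonal decomposition $H_W=E_0\oplus\cdots\oplus E_\ell$, and $(-1)^jQ$ is positive definite on $E_j$. The direct sum of these positive forms defines the *Hodge norm* $\|\cdot\|$.

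(iv) In a one-parameter family, regard $E_j\cong V_j/V_{j-1}$ as a holomorphic Hermitian bundle. Differentiation induces holomorphic maps $\theta_j(t):E_{j-1}\to E_j$, with $\theta_0=\theta_{\ell+1}=0$. If $e$ is a holomorphic section of $E_j$ whose Chern covariant derivative vanishes at $t_0$, then at $t_0$

$$\partial_t\partial_{\bar t}\|e\|^2=\|\theta_j^*e\|^2-\|\theta_{j+1}e\|^2.\tag{2.6}$$

We scale $Q$ so that $\|\eta_U(1)\|=1$, and we write $\eta=\eta_U$.

### 2.3. The Schwarz lemma

We need a bound for the operator norms $\|\theta_j\|$ that does not involve $\dim H_W$, which is exponential in $n$. A sharp estimate of this kind is given by Hu, Lü and Zuo [12, Lemma 4.1], and the method goes back to Ahlfors [13]. We include the proof in our notation.

**Lemma 2.3.** For a holomorphic family of nonsingular forms on the disc $|t|<1$,

$$\|\theta_j(t)\|^2\le\frac{j(\ell+1-j)}{(1-|t|^2)^2},\qquad1\le j\le\ell.$$

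*Proof.* Put $N_j=\|\theta_j\|^2$ and $k_j=j(\ell+1-j)$, so that $2k_j-k_{j-1}-k_{j+1}=2$. Fix $R<1$ and let $p(t)=R^2/(R^2-|t|^2)^2$. Then $\partial_t\partial_{\bar t}\log p=2p$.

The ratios $N_j/(k_jp)$ tend to zero as $|t|\to R$. So their supremum $M$ over $j$ and $|t|<R$ is attained at some $(j,t_0)$. We may assume $M>0$. Choose unit vectors $e_0\in E_{j-1}$ and $u_0\in E_j$ at $t_0$ with $\theta_je_0=\sqrt{N_j}\,u_0$ and $\theta_j^*u_0=\sqrt{N_j}\,e_0$. Extend $e_0$, and the functional dual to $u_0$, to holomorphic sections $e$ of $E_{j-1}$ and $\phi$ of $E_j^*$ whose covariant derivatives vanish at $t_0$. The function

$$\psi=\log|\phi(\theta_je)|^2-\log\|\phi\|^2-\log\|e\|^2$$

is at most $\log N_j$, with equality at $t_0$. Hence $\psi-\log p$ has a local maximum there. The first term of $\psi$ is harmonic, and the curvature of a dual bundle has the opposite sign. Thus (2.6) gives, at $t_0$,

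$$2p\ge\partial_t\partial_{\bar t}\psi=2N_j-\|\theta_{j+1}u_0\|^2-\|\theta_{j-1}^*e_0\|^2\ge2N_j-N_{j+1}-N_{j-1}\ge2Mp.$$

So $M\le1$. Now let $R\to1$. □

## 3. THE REDUCED PART OF A SYMMETRIC TENSOR

In this section we bound $\mathcal A^\circ$ in terms of $\rho(\mathcal A)$, and then give examples that limit any improvement. Define

$$w_k=\frac{\Gamma\big(\frac{k+1}m\big)\,\Gamma\big(1-\frac1m\big)}{\Gamma\big(1-\frac{k+1}m\big)\,\Gamma\big(\frac1m\big)}\quad(0\le k\le m-2),\qquad w_\beta=\prod_iw_{\beta_i}.$$

Since $\Gamma$ decreases on $(0,1)$, we have $1=w_0>w_1>\cdots>w_{m-2}>0$.

The next lemma computes the Hodge norm at the Fermat form $U$. Quotients of gamma functions of this kind are familiar from the work of Cecotti and Vafa [14]. We derive the version that we need, using the cycle of Pham [15].

**Lemma 3.1.** Suppose that $m$ divides $n$. The classes $\eta(x^\beta)$, with $\beta$ reduced and $|\beta|$ divisible by $m$, form an orthogonal basis of $H_U$. Moreover, $\eta(x^\beta)\in E_{|\beta|/m}$ and $\|\eta(x^\beta)\|^2=w_\beta$.

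*Proof.* These classes form a basis by Theorem 2.1(i). Multiplying the coordinates by $m$th roots of unity $\zeta_i$ preserves $X_U$, $Q$ and each $E_j$, and it multiplies $\eta(x^\beta)$ by $\prod\zeta_i^{\beta_i+1}$. These characters are distinct. So the classes are orthogonal, and each lies in a single $E_j$, necessarily with $j=|\beta|/m$. Comparing characters also gives

$$\overline{\eta(x^\beta)}=\chi_\beta\,\eta(x^{\beta'}),\qquad\beta_i'=m-2-\beta_i,$$

for some scalar $\chi_\beta$. Thus $\|\eta(x^\beta)\|^2$ is a fixed multiple of $|\chi_\beta|\,|\langle\eta(x^\beta),\eta(x^{\beta'})\rangle|$.

We first show that the second factor is independent of $\beta$. If $\beta\ne0$, write $x^\beta=hx^\alpha$ with $h$ a monomial of degree $m$. Then $hx^{\beta'}=x^{\alpha'}$. By Theorem 2.1(iii), $\langle\eta_{U+th}(x^\alpha),\eta_{U+th}(x^{\beta'})\rangle=0$ for small $t$. Differentiating with (2.5), we obtain

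$$\langle\eta(x^\beta),\eta(x^{\beta'})\rangle=-\langle\eta(x^\alpha),\eta(x^{\alpha'})\rangle.$$

The claim follows by induction on $|\beta|$.

To find $|\chi_\beta|$, we integrate over an integral cycle. Put $b_i=(\beta_i+1)/m$, $k=\sum_{i\le n}b_i$ and $b=k-b_n$. In the chart $x_n=1$, with coordinates $y_1,\ldots,y_{n-1}$, the hypersurface is $\Phi(y)=-1$, where $\Phi=\sum_{i<n}y_i^m$. Let $\Delta=\{y\ge0:\Phi(y)=1\}$, and let $\tau_i$ multiply $y_i$ by $e^{2\pi\mathrm i/m}$. Since $\tau_i$ fixes the face $y_i=0$, the chain

$$Z_u=u^{1/m}\prod_{i<n}(1-\tau_i)\Delta$$

is a cycle in $\{\Phi=u\}$. Dirichlet's integral gives

$$\int_{Z_u}\frac{y^\beta\,dy}{d\Phi}=\pm\frac{u^{b-1}}{m^{n-1}\Gamma(b)}\prod_{i<n}(1-e^{2\pi\mathrm ib_i})\Gamma(b_i).$$

Write the left side as an integral of $y^\beta dy/(\Phi-u)$ over a tube around $Z_u$, and differentiate $k-1$ times at $u=-1$. Up to sign, the result is $\int_{Z_{-1}}\eta(x^\beta)$. Since $b-k+1=1-b_n$, the reflection formula for $\Gamma$ yields

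$$\Big|\int_{Z_{-1}}\eta(x^\beta)\Big|=\Big(\frac{2\pi}m\Big)^{n-1}\prod_{i=1}^n\frac1{\Gamma(1-b_i)}.$$

Passing from $\beta$ to $\beta'$ replaces $b_i$ by $1-b_i$. Hence $|\chi_\beta|=\prod_i\Gamma(b_i)/\Gamma(1-b_i)$. The normalization $\|\eta(1)\|=1$ finishes the proof. □

In particular,

$$c\|h\|_F\le\|\eta(h)\|\le C\|h\|_F\qquad(h\in S).\tag{3.7}$$

**Theorem 3.1.** Let $\mathcal A$ be a complex symmetric tensor of order $m\ge3$ and any dimension $n$, and let $f=\mathcal Ax^m$. Then

$$\sum_{\beta\text{ reduced}}w_\beta|f_\beta|^2\le\frac{m-2}m\,n\,\rho(\mathcal A)^2.\tag{3.8}$$

Furthermore,

$$\|\mathcal A^\circ\|_F\le C\sqrt n\,\rho(\mathcal A),\qquad\max_{\|x\|_\infty\le1}|\mathcal A^\circ x^m|\le Cn\,\rho(\mathcal A).\tag{3.9}$$

*Proof.* By scaling, it suffices to assume $\rho(\mathcal A)\le1$ and to prove the bounds with $1$ in place of $\rho(\mathcal A)$.

Suppose first that $m$ divides $n$. By (2.3), Lemma 2.3 applies to $U+tf$. By (2.5), the map $-\theta_j(0)$ is multiplication by $f$ in

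$$\mathcal R_n=\mathbb C[x_1,\ldots,x_n]/(x_1^{m-1},\ldots,x_n^{m-1}),$$

from degree $m(j-1)$ to degree $mj$. We give all of $\mathcal R_n$, for any $n$, the inner product in which the reduced monomials are orthogonal and $\|x^\beta\|^2=w_\beta$. By Lemma 3.1, the inequality $\|\theta_1(0)\|^2\le\ell$ is exactly (3.8). For general $n$, apply this to the direct sum of $m$ copies of $\mathcal A$, which has the same spectral radius. The first bound in (3.9) follows from (3.8).

For the second bound, let $T$ be multiplication by $f$ on $\mathcal R_n$. We claim that $\|T\|\le Cn$. Add between $2$ and $m+1$ variables on which $f$ does not depend, so that the number of variables becomes divisible by $m$. This does not change the spectral radius. Let $u\in\mathcal R_n$ be homogeneous. Since $2(m-2)\ge m-1$, we can multiply $u$ by a reduced monomial in two new variables so that its degree becomes divisible by $m$. This multiplies $\|u\|$ and $\|Tu\|$ by the same factor. Lemma 2.3 now gives $\|Tu\|\le Cn\|u\|$. Components of different degrees have orthogonal images under $T$, so the claim follows.

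We next recover the values of $\mathcal A^\circ x^m$ from $T$. The Hilbert space $\mathcal R_n$ is the $n$th tensor power of $\mathcal R_1$. Let $X$ be multiplication by the variable on $\mathcal R_1$, written in the orthonormal basis $x^k/\sqrt{w_k}$, $0\le k\le m-2$. Then

$$T=\sum_{\beta\text{ reduced}}f_\beta\,X^{\beta_1}\otimes\cdots\otimes X^{\beta_n}.$$

Fix $r_0>0$ with $\sum_{k=1}^{m-2}r_0^k/\sqrt{w_k}\le1/2$. For $|z|\le r_0$, define a Hermitian matrix $\sigma(z)$ by

$$\sigma_{0k}=\overline{\sigma_{k0}}=\frac{z^k}{\sqrt{w_k}},\quad\sigma_{kk}=|\sigma_{0k}|\quad(k\ge1),\qquad\sigma_{00}=1-\sum_{k\ge1}\sigma_{kk},$$

with all other entries zero. It is diagonally dominant, hence positive semidefinite, and $\operatorname{tr}(\sigma(z)X^k)=z^k$ for $0\le k\le m-2$. If $\|x\|_\infty\le1$, then $\Sigma=\bigotimes_i\sigma(r_0x_i)$ is positive semidefinite with trace one. Therefore

$$r_0^m|\mathcal A^\circ x^m|=|\operatorname{tr}(\Sigma T)|\le\|T\|\le Cn.\qquad\square$$

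The adjacency tensor of an $m$-uniform hypergraph with complex edge weights $\omega_e$ has entry $\omega_e/(m-1)!$ at each ordering of an edge $e$, and zero elsewhere.

**Corollary 3.1.** Let $\mathcal A$ be such a tensor on $n$ vertices, with $m\ge3$. Put $d=\frac mn\sum_e|\omega_e|^2$, which is the average degree if all $|\omega_e|=1$. Then

$$\rho(\mathcal A)\ge m\sqrt{\frac{w_1^m\,d}{m-2}}.$$

For $m=3$ the right side is $3\big(\Gamma(2/3)/\Gamma(1/3)\big)^3\sqrt d\ge0.387\sqrt d$.

*Proof.* Apply (3.8) to $f=m\sum_e\omega_e\prod_{i\in e}x_i$. □

**Proposition 3.1.** Let $n\ge m$. Let $\mathcal A$ be symmetric, with entries $\pm1$ when the indices are distinct and zero otherwise. Then $\rho(|\mathcal A|)=(n-1)!/(n-m)!$, and every choice of signs gives $\rho(\mathcal A)\ge c\,n^{(m-1)/2}$. If the signs are uniform and independent up to symmetry, then $\rho(\mathcal A)\le C\,n^{(m-1)/2}$ with probability at least $1-e^{-n}$.

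*Proof.* All row sums of $|\mathcal A|$ equal $(n-1)!/(n-m)!$, so the first statement follows from the minimax theorem [3, Theorem 3.3]. The lower bound follows from (3.9).

The upper bound is a standard net argument; compare [7]. For fixed Euclidean unit vectors $u_1,\ldots,u_m\in\mathbb C^n$, the multilinear form $\mathcal A(u_1,\ldots,u_m)$ is a linear combination of the independent signs. The squared moduli of its coefficients sum to at most $m!$. By Hoeffding's inequality, its modulus exceeds $\tau$ with probability at most $4e^{-\tau^2/(4\,m!)}$. The unit sphere has a $1/(2m)$-net with at most $(1+4m)^{2n}$ points, and the norm of the multilinear form is at most twice its maximum on this net. Hence that norm is at most $C\sqrt n$ with probability at least $1-e^{-n}$. In this event, an eigenpair with $\|x\|_2=1$ satisfies

$$|\lambda|\,n^{1-m/2}\le|\lambda|\,\|x^{[m-1]}\|_2=\|\mathcal Ax^{m-1}\|_2\le C\sqrt n.\qquad\square$$

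**Remark 1.** These tensors show that the powers of $n$ in (1.2) and in the first bound of (3.9) are optimal. The second bound is optimal because the form of $|\mathcal A|$ equals $n\rho(|\mathcal A|)$ at $x=(1,\ldots,1)^T$. Also, no choice of signs has a spectral radius smaller than that of a random choice by more than a constant factor.

For $m=3$, one cannot replace $\mathcal A^\circ$ by $\mathcal A$ in either bound of (3.9).

**Proposition 3.2.** For every $n=4k^2$, there is a complex symmetric tensor $\mathcal A$ of order three and dimension $n$ such that $\rho(\mathcal A)\le C$ and

$$\|\mathcal A\|_F^2\ge c\,n\log n,\qquad\max_{\|x\|_\infty\le1}|\mathcal Ax^3|\ge\tfrac3{16}n^{3/2},\qquad\max_{\|x\|_3=1}|\mathcal Ax^3|\ge\tfrac3{16}\sqrt n.$$

*Proof.* Index the coordinates by the grid points $a=u+\mathrm iv$, with integers $0\le u,v<2k$. Put

$$p_a=(-1)^{u+v},\qquad R(z)=\sum_a\frac{p_a}{z-a},\qquad R_a=\sum_{b\ne a}\frac{p_b}{a-b},$$

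and define $\mathcal A$ by

$$f(x)=\sum_aR_ax_a^3-3\sum_{a\ne b}\frac{p_a\,x_a^2x_b}{a-b}.$$

Suppose that $\lambda\ne0$ is not a critical value of $R$. Then $R(z)=\lambda$ has $n$ distinct roots $z_1,\ldots,z_n\in\mathbb C$. Let $\varphi(z)=\sum_ax_a/(z-a)$. The function $\varphi^3/(R-\lambda)$ is $O(z^{-3})$ at infinity, and its residue at $a$ is

$$3p_ax_a^2\sum_{b\ne a}\frac{x_b}{a-b}-(R_a-\lambda)x_a^3.$$

By the residue theorem,

$$f(x)-\lambda U(x)=\sum_{j=1}^n\frac{\varphi(z_j)^3}{R'(z_j)}.$$

The linear forms $x\mapsto\varphi(z_j)$ are independent, because the numerator of $\varphi$ has degree less than $n$. So $f-\lambda U$ is nonsingular. Hence every nonzero eigenvalue of $\mathcal A$ is a critical value of $R$.

Split the grid into $2\times2$ blocks. In each block, $\sum p_a=\sum p_aa=0$. So a block at distance $d\ge2$ from $z$ contributes $O(d^{-3})$ to $R(z)$ and to $R'(z)$, and these contributions have a bounded sum. If $a$ is a grid point nearest to $z$, all other grid points are at distance at least $1/2$ from $z$. It follows that

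$$\Big|R(z)-\frac{p_a}{z-a}\Big|\le C,\qquad\Big|R'(z)+\frac{p_a}{(z-a)^2}\Big|\le C.$$

At a zero of $R'$ we get $|z-a|\ge c$, and then $|R(z)|\le C$. Thus $\rho(\mathcal A)\le C$.

On the other hand, $\|\mathcal A\|_F^2\ge3\sum_{a\ne b}|a-b|^{-2}\ge c\,n\log n$. Let $I$ and $J$ be the left and right halves of the grid. Take $x_a=\zeta\sqrt{p_a}$ on $I$ and $x_b=1$ on $J$. The coefficient of $\zeta^2$ in $f(x)$ is $3\sum_{a\in I,b\in J}(b-a)^{-1}$. Its real part is at least

$$\frac3{8k^2}\sum_{a\in I,\ b\in J}\operatorname{Re}(b-a)=\frac32k^3=\frac3{16}n^{3/2}.$$

So $|f(x)|$ is at least this large for some $|\zeta|=1$. This vector has $\|x\|_\infty=1$ and $\|x\|_3^3=n$. □

## 4. COMPARISON WITH THE NONNEGATIVE TENSOR $|\mathcal A|$

We now treat all entries of $\mathcal A$. We first write $U+tf$, on a disc of explicit radius, as a small reduced perturbation of $U$ composed with a linear map. We then bound that map. Throughout this section,

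$$\kappa=\max\{n,\ n^{m/2-1}\}.$$

### 4.1. A normal form

In this subsection, $m$ divides $n$.

**Lemma 4.1.** If $k\ge2$ and $h_1,\ldots,h_k$ are forms of degree $m$, then

$$\|\eta(h_1\cdots h_k)\|\le C^k\,k!\,\kappa^{k-1}\prod_i\|h_i\|_F.$$

*Proof.* Assume that all $\|h_i\|_F=1$, and write $P=h_1\cdots h_k=\sum p_\gamma x^\gamma$. The symmetric tensor of $P$ is an orthogonal projection of the tensor product of the tensors of the $h_i$. Hence

$$\sum_\gamma\gamma!\,|p_\gamma|^2\le(mk)!.$$

Write $\gamma=\beta+mq$ with $0\le\beta_i\le m-1$. By (2.4), lowering an exponent $\gamma_i\ge m$ by $m$ produces the factor $(\gamma_i-m+1)/m$, and an exponent equal to $m-1$ makes the class zero. Thus $\eta(x^\gamma)=0$ if $\beta$ is not reduced. Otherwise $\eta(x^\gamma)=d_\gamma\eta(x^\beta)$, where

$$0<d_\gamma=\prod_i\prod_{j=0}^{q_i-1}\Big(\frac{\beta_i+1}m+j\Big)\le q!\le(\gamma!)^{1/m}.$$

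Put $\nu=\min\{n,k\}$. At most $m\nu$ components of $\gamma$ are nonzero, so $(mk)!/\gamma!\le(m\nu)^{mk}$. This gives $\gamma!\ge(k/(e\nu))^{mk}$, and hence

$$d_\gamma^2/\gamma!\le(e\nu/k)^{(m-2)k}.$$

For fixed $\beta$, there are at most $\binom{n+k}k\le(2en/\nu)^k$ choices of $q$. Apply the Cauchy–Schwarz inequality for each $\beta$, and use Lemma 3.1 with $w_\beta\le1$. We obtain

$$\|\eta(P)\|^2\le\Big(\frac{2en}\nu\Big)^k\Big(\frac{e\nu}k\Big)^{(m-2)k}(mk)!\le C^k(k!)^2(n\nu^{m-3})^k.$$

Finally, $n\nu^{m-3}\le\kappa^2$ and $n\nu^{m-3}\le\kappa k^{m-3}$. Therefore

$$(n\nu^{m-3})^{k/2}\le\kappa^{k-2}\cdot\kappa k^{m-3}\le C^k\kappa^{k-1}.\qquad\square$$

**Lemma 4.2.** There is $\varepsilon\in(0,4^{-m-1}]$, depending only on $m$, such that the following statements hold for

$$B=\{s\in S:\ \kappa\|s\|_F<\varepsilon\}.$$

(a) If $s\in B$, then $\|s\|_+<\varepsilon$ and $U+s$ is nonsingular.

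(b) The map $(s,g)\mapsto(U+s)\circ g$, from $B\times GL_n(\mathbb C)$ to the forms of degree $m$, is locally biholomorphic.

(c) For a holomorphic family $U+s(t)$ with $s(t)\in B$, we have $\|\theta_1(t)\|\ge c\|s'(t)\|_F$.

*Proof.* Statement (a) follows from Lemma 2.1(a), since $-1$ is not an eigenvalue of the tensor of $s$.

(b) The nonreduced monomials of degree $m$ are the $n^2$ monomials $x_i^{m-1}x_j$, so the two spaces have the same dimension. It suffices to show that the derivative $(h,v)\mapsto h+D_v(U+s)$ at $(s,I)$ is injective. Suppose that $h+D_vU=-D_vs$ with $h\in S$. The forms $h$ and $D_vU$ have no monomial in common. By Lemma 2.1(c),

$$m2^{-m}\|v\|_+\le\|D_vU\|_+\le\|D_vs\|_+\le2^m\varepsilon\|v\|_+.$$

Hence $v=0$ and $h=0$.

(c) Over the ball $B$, identify each $H_{U+s}$ with $H_U$. Let $\omega=\eta_{U+s}(1)$, and let $\omega'$ be its derivative in the direction $h=s'(t)$. By (2.5), their Taylor expansions on $B$ are

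$$\omega=\sum_{k\ge0}\frac{(-1)^k}{k!}\eta(s^k),\qquad\omega'=-\sum_{k\ge0}\frac{(-1)^k}{k!}\eta(hs^k).$$

For small $\varepsilon$, Lemma 4.1 and (3.7) give, in the Hodge norm at $U$,

$$\|\omega-\eta(1)\|\le C\varepsilon,\qquad\|\omega'+\eta(h)\|\le C\varepsilon\|h\|_F.$$

The form $Q$ does not depend on $s$, and $|Q(u,u')|\le\|u\|\|u'\|$ in this norm. Also $Q(\eta(1),\eta(1))=1$ and $Q(\eta(h),\eta(h))\le-c\|h\|_F^2$. After decreasing $\varepsilon$, we therefore have

$$Q(\omega,\omega)\le2,\qquad-Q(\omega',\omega')\ge c\|h\|_F^2.$$

Now use the Hodge decomposition and norm at $U+s$. There $\omega\in E_0$ and $\omega'\in E_0\oplus E_1$, and the $E_1$-component of $\omega'$ is $\theta_1\omega$. Hence $\|\omega\|^2=Q(\omega,\omega)$ and $\|\theta_1\omega\|^2\ge-Q(\omega',\omega')$. This proves (c). □

**Lemma 4.3.** There is $c_1>0$, depending only on $m$, with the following property. Put $r=c_1/(\kappa\sqrt n)$. If $\rho(\mathcal A)\le1$, then there are holomorphic maps $s(t)\in B$ and $g(t)\in GL_n(\mathbb C)$ on $|t|<2r$, with $s(0)=0$ and $g(0)=I$, such that

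$$U+tf=(U+s(t))\circ g(t).\tag{4.10}$$

*Proof.* Take $c_1\le1/4$. By Lemma 4.2(b), such maps exist near zero and are unique. Let $R\le2r$ be the largest radius of a disc about zero on which they exist.

On this disc, $g(t)$ is an isomorphism between the two families of hypersurfaces defined by $U+tf$ and $U+s(t)$. So $\|\theta_1(t)\|$ is the same for both. The first family is smooth on the whole unit disc. Lemmas 2.3 and 4.2(c) thus give

$$\|s'(t)\|_F\le C\sqrt n\qquad(|t|<R).$$

If $c_1$ is small enough, it follows that $\kappa\|s(t)\|_F\le\varepsilon/2$ for $|t|<R$.

Both $U+tf$ and $U+s(t)$ now lie in compact sets of nonsingular forms. On such a set, the norm of the gradient at $x$ is bounded above and below by positive multiples of $\|x\|_2^{m-1}$. Applying the chain rule to (4.10) in both directions, we obtain

$$\|g\|_2^{m-1}\le M\|g^{-1}\|_2,\qquad\|g^{-1}\|_2^{m-1}\le M\|g\|_2,$$

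where $M$ may depend on $f$ and $n$ but not on $t$. Since $m\ge3$, both $g$ and $g^{-1}$ are bounded. So $(s(t),g(t))$ stays in a compact subset of $B\times GL_n(\mathbb C)$.

For each $t_*$ with $|t_*|=R$, choose a sequence $t_k\to t_*$ along which $(s,g)$ converges. The local inverse from Lemma 4.2(b) at the limit point gives a solution of (4.10) on a small disc about $t_*$. It agrees with $(s,g)$ near $t_k$ for large $k$, and hence on the intersection of the two discs. These solutions extend $(s,g)$ to a disc of radius greater than $R$. Therefore $R=2r$. □

### 4.2. The comparison theorem

**Theorem 4.1.** Let $\mathcal A$ be a complex symmetric tensor of order $m\ge3$ and dimension $n$.

(1) If $m\ge4$, or if $m=3$ and $\mathcal A=\mathcal A^\circ$, then

$$\rho(\mathcal A)\le\rho(|\mathcal A|)\le C\,n^{(m-1)/2}\rho(\mathcal A).$$

In each of these cases the exponent $(m-1)/2$ is optimal.

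(2) If $m=3$, then $\rho(\mathcal A)\le\rho(|\mathcal A|)\le C\,n^{7/2}\rho(\mathcal A)$.

*Proof.* The left inequalities are in Lemma 2.1(a), and optimality follows from Proposition 3.1. If $\mathcal A=\mathcal A^\circ$, the right inequality in (1) follows from Lemma 2.1(a) and (3.9).

For the remaining cases, add fewer than $m$ unused variables so that $m$ divides $n$. This changes neither spectral radius. By scaling, it suffices to bound $\|f\|_+$ when $\rho(\mathcal A)\le1$ and $f\ne0$. Let $r,s,g$ be as in Lemma 4.3, and put $G_t=U+s(t)$.

*Step 1: choice of a base point.* We use the selection device from the rescaling lemma of Zalcman [16]. Let $\mu(t)=\|f\circ g(t)^{-1}\|_+$, and let $t_0$ maximize $(r-|t|)\mu(t)$ on $|t|\le r$. Put

$$\delta=\tfrac12(r-|t_0|)>0,\qquad L=\delta\mu(t_0).$$

By maximality, $\mu(t)\le2\mu(t_0)$ on the disc $|t-t_0|\le\delta$, and

$$\|f\|_+=\mu(0)\le\frac{2L}r\le C\kappa\sqrt n\,L.\tag{4.11}$$

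It remains to bound $L$.

*Step 2: growth of the change of variables.* Let $\tilde g(t)=g(t)g(t_0)^{-1}$. Let $K\ge1$ be the maximum of $\|\tilde g(t)\|_+$ and $\|\tilde g(t)^{-1}\|_+$ on $|t-t_0|\le\delta$. Because the left side of (4.10) is linear in $t$,

$$G_t\circ\tilde g(t)=G_{t_0}+(t-t_0)\,f\circ g(t_0)^{-1},\tag{4.12}$$

$$G_{t_0}\circ\tilde g(t)^{-1}=G_t-(t-t_0)\,f\circ g(t)^{-1}.$$

On this disc, both right sides have norm $\|\cdot\|_+$ at most $2+2L$. Applying Lemma 2.2 to both identities gives $K^{m-1}\le CK(1+L)$, that is,

$$K^{m-2}\le C(1+L).\tag{4.13}$$

Put $v=\tilde g'(t_0)$. Cauchy's estimates give

$$\|v\|_+\le\frac K\delta,\quad\|\tilde g''(t_0)\|_+\le\frac{2K}{\delta^2},\quad\|s'(t_0)\|_+\le\frac1\delta,\quad\|s''(t_0)\|_+\le\frac2{\delta^2}.\tag{4.14}$$

Differentiating (4.12) at $t_0$, we find $f\circ g(t_0)^{-1}=s'(t_0)+D_vG_{t_0}$. By Lemma 2.1(c),

$$L\le1+C\delta\|v\|_+\le CK.\tag{4.15}$$

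*Step 3: the case $m\ge4$.* By (4.13) and (4.15), $K^{m-2}\le CK$. Hence $K\le C$ and $L\le C$. Since $\kappa=n^{m/2-1}$, (4.11) gives $\|f\|_+\le Cn^{(m-1)/2}$. This proves (1).

*Step 4: the case $m=3$.* Now $\kappa=n$. Let $\mathcal S$ be the symmetric trilinear form of $s(t_0)$. Differentiating (4.12) twice at $t_0$ gives

$$6\sum_ix_i(vx)_i^2+6\,\mathcal S(x,vx,vx)=-s''(t_0)-2D_vs'(t_0)-D_{\tilde g''(t_0)}G_{t_0}.$$

By (4.14) and Lemma 2.1, every coefficient on the right has modulus at most $CK/\delta^2$.

Let $\xi=\max_{i,j}|v_{ij}|$. A coefficient of $\mathcal S(x,vx,vx)$ is a sum of at most six terms $\mathcal S(e_i,ve_j,ve_k)$, where the $e_i$ are the coordinate vectors. So its modulus is at most $6n\xi^2\|s(t_0)\|_F\le6\varepsilon\xi^2$.

In $\sum_ix_i(vx)_i^2$, the coefficient of $x_j^3$ is $v_{jj}^2$. For $i\ne j$, the coefficient of $x_ix_j^2$ is $v_{ij}^2+2v_{jj}v_{ji}$. If some $|v_{jj}|\ge\xi/4$, a coefficient of the first kind has modulus at least $\xi^2/16$. Otherwise $\xi$ is attained off the diagonal, and a coefficient of the second kind has modulus at least $\xi^2/2$. In either case,

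$$\frac{\xi^2}{16}\le6\varepsilon\xi^2+\frac{CK}{\delta^2}.$$

Since $\varepsilon\le1/256$, we conclude that $\delta\xi\le C\sqrt K$. As $\|v\|_+\le n\xi$, (4.15) and (4.13) give

$$L\le Cn\sqrt K\le Cn\sqrt{1+L}.$$

Thus $L\le Cn^2$, and (4.11) gives $\|f\|_+\le Cn^{7/2}$. This proves (2). □

**Remark 2.** No bound of this kind holds without symmetry, as the tensor in [3, Remark 1] shows. The assumption $m\ge3$ is also needed, since the complex symmetric matrix $\begin{pmatrix}1&\mathrm i\\ \mathrm i&-1\end{pmatrix}$ is nilpotent. Real symmetric matrices satisfy $\rho(|A|)\le\sqrt n\,\rho(A)$, which is the case $m=2$ of (1.2). For $m\ge4$, Theorem 4.1 gives the corresponding inequality with no reality assumption.

The qualitative statement [6, Conjecture 1.3] follows at once.

**Corollary 4.1.** A complex symmetric tensor of order $m\ge3$ with spectral radius zero is zero. For each $m\ge3$ and $n$, only finitely many complex symmetric tensors have any given characteristic polynomial.

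*Proof.* The first statement is immediate from Theorem 4.1. The symmetric tensors with a given characteristic polynomial form a complex affine algebraic set. By Theorem 4.1 this set is bounded, so it is finite. □

The number $\rho(|\mathcal A|)$ can be computed by the algorithms of [3]. By Theorem 4.1, they therefore determine the spectral radius of every complex symmetric tensor of order $m\ge4$ within a factor $Cn^{(m-1)/2}$. Two questions are left open. For general tensors of order three, we know only that the best exponent in Theorem 4.1 lies between $1$ and $7/2$. For $m\ge4$, we do not know whether $\max_{\|x\|_m=1}|\mathcal Ax^m|\le C\rho(\mathcal A)$; Proposition 3.2 rules this out for $m=3$.
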